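# Backoff from Compound Channel Capacity under Energy Constraints, with Application to Adaptive Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the worst-case backoff from capacity for compound classical-quantum channels with infinite-dimensional outputs. Fix a finite input alphabet and an error probability below $1/2$. If the outputs leave weight at most $\tau(j)\to0$ outside a suitable $j$-dimensional subspace, the worst-case backoff at blocklength $n$ has order $\sqrt n+\sum_j j\ln^+(n\tau(j)/j^2)$. For one optical mode with mean photon number at most $E>1$ this order is $n^{2/3}$, so the square-root law fails. Above a threshold on $E$, the order $n^{2/3}$ is attained by binary phase shift keying in unknown non-Gaussian noise, even though every channel in the family has orthogonal outputs. For the same family, the best adaptive symbol-by-symbol receiver has backoff $n^{3/4}$, up to a logarithmic factor.

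## I. Introduction

A code for a compound channel has to work for every member of a family of channels. Cacioppo, Nötzel and Rosati [1] gave a capacity formula for families with infinite-dimensional quantum outputs. Besides an energy bound, their theorem needs a bound on the effective dimension: the output weight outside a suitable $j$-dimensional subspace must be $O(j^{-\gamma})$ for some $\gamma>4$. A bound on the mean photon number only gives $\gamma=1$. They name the case $\gamma=2$ as beyond their method [1, Remark 13].

We show that the capacity formula holds whenever this weight tends to zero. The effective dimension instead controls the *backoff*, the amount by which the logarithm of the best code size falls short of $n$ times the capacity. For finite input alphabets we determine its worst-case order for every rate of decay. The case $\gamma=2$ turns out to be exactly the borderline for the usual $\sqrt n$ law.

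The exponents have a simple explanation. A mode with $E$ photons can visit a $d$-dimensional subspace about $nE/d$ times. Learning an unknown basis of that subspace takes about $d^2$ visits, and until then the bits sent there are largely lost. Balancing the two numbers gives a loss of $n^{2/3}$. A receiver that measures one symbol at a time needs $d^3$ visits, which gives $n^{3/4}$. In Section VI we prove the latter bound for binary channels with orthogonal outputs, and construct an adaptive receiver that meets it up to a factor $\ln^{5/4}n$.

### A. Related work

Compound channels go back to [2], and the finite-dimensional classical-quantum coding theorem is due to [3], [4]. The $\sqrt n$ law is known for single classical channels [5], finite classical families [6], and single finite-dimensional classical-quantum channels [7]. Universality can reduce the error exponent of classical-quantum channels [8]. In classical source coding, tail conditions govern the redundancy [9]. We know of no earlier determination of the backoff for compound channels with infinite-dimensional outputs.

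Our decoder and the outline of its analysis follow Hayashi [4], whose estimates contain a factor $n^{O(d^2)}$ in dimension $d$. The new step is to remove this dependence without truncating the outputs. Our converse applies the second moment method to random projectors, as is done in quantum state certification [10], [11].

The $d^3$ cost of adaptive single-copy tomography was proved in [12]. Our receiver lower bound uses the Fisher information method of [13], which was recently applied to adaptive tomography in [14], [15]. Our receiver uses the estimator of [16] and refines it scale by scale, in the spirit of [12], [17]. It also has to deliver the data while it learns. A related task for pure states is studied in [18].

## II. Notation

Hilbert spaces are separable, logarithms are natural, and $\ln^+=\max\{\ln,0\}$. The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$. Scalars stand for multiples of the identity, and $P^\perp=1-P$. The projector onto the nonnegative part of $A-B$ is $\{A\ge B\}$. The total photon number operator is $\hat N$.

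The finitely supported distributions on $\mathcal X$ form the set $\mathcal P_f(\mathcal X)$. For a channel $a\mapsto\rho_a$ with average output $\bar\rho=\sum_ap(a)\rho_a$, the Holevo quantity is $\chi=\sum_ap(a)D(\rho_a\|\bar\rho)$.

For a partition $\nu$ of $n$, let $f_\nu$ be the dimension of the corresponding irreducible representation of $S_n$, let $P_\nu$ be its isotypic projector on $\mathcal H^{\otimes n}$, and let $\mathrm s_\nu$ be the Schur polynomial. For a matrix $Y$ with eigenvalues $y_j\in[0,1)$ we put
$$Z(Y)=\prod_j(1-y_j)^{-1}\prod_{i<j}(1-y_iy_j)^{-1}.$$

## III. Definitions

A compound channel $\mathcal N=\{\mathcal N_s\}_{s\in\mathcal S}$ is a family of maps from an input set $\mathcal X$ to states on $\mathcal H$.

**Definition 1 (Codes and backoff).** An $(n,\lambda)$ code consists of words $x_1,\dots,x_M\in\mathcal X^n$ and a POVM $\{D_i\}$ such that $\frac1M\sum_i\operatorname{tr}D_i\mathcal N_s^{\otimes n}(x_i)\ge1-\lambda$ for every $s$. The largest possible $M$ is $M(\mathcal N,n,\lambda)$. The capacity $C(\mathcal N)$ is the supremum of the rates achievable with vanishing error. The backoff is
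$$\beta_n(\mathcal N)=nC(\mathcal N)-\ln M(\mathcal N,n,\lambda).$$
A *symbol-by-symbol receiver* measures the outputs one after the other and keeps no quantum memory. Each POVM may depend on all earlier outcomes. The backoff from $C(\mathcal N)$ with such receivers is $\beta^{\rm sym}_n(\mathcal N)$.

Throughout, $\lambda\in(0,1)$ is fixed and $n\ge2$.

**Definition 2 (Tail).** Let $\tau:\{1,2,\dots\}\to[0,1]$ be non-increasing with $\tau(1)=1$. We say that $\mathcal N$ *has tail* $\tau$ if for every $s$ and $j$ there is a projector $P$ of rank at most $j$ with $\operatorname{tr}P^\perp\mathcal N_s(x)\le\tau(j)$ for all $x$. We set
$$\Delta_n=\sum_{j\ge1}j\,\ln^+\frac{n\tau(j)}{j^2}.$$

The tail is the inverse function of the effective dimension in [1], except that $P$ may depend on $s$. Note that $\Delta_n\ge\ln n$.

**Definition 3 (Noiseless bit channels).** A channel with inputs $\{0,1\}$ is *noiseless* if its two outputs have orthogonal supports. The family $\mathcal B_\tau$ consists of all noiseless channels into $\ell^2(\mathbb N)$ whose outputs have weight at most $\tau(j)$ outside the first $j$ basis vectors, for every $j$.

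A known noiseless channel carries $n$ bits without error, even with a symbol-by-symbol receiver.

## IV. Results

We first collect the known tools that we use. Parts (a)–(c) are in [19, Ch. 7 and its Appendix 2], part (d) is Rotfel'd's inequality [20, Ch. IV], and part (e) is from [21].

**Lemma 4.** *In (a)–(d) let $\dim\mathcal H<\infty$, and let $X\ge0$ have eigenvalues $x_1\ge x_2\ge\cdots$.*

*(a) We have $\operatorname{tr}X^{\otimes n}P_\nu=f_\nu\mathrm s_\nu(x)$ and $\|X^{\otimes n}P_\nu\|=\prod_jx_j^{\nu_j}$. The restriction of $\nu$ to a smaller symmetric group contains only diagrams that fit inside $\nu$.*

*(b) If $\|X\|<1$, the sum of $\mathrm s_\nu(x)$ over all partitions equals $Z(X)$.*

*(c) Let $X$ be a state and draw $\nu$ with probability $\operatorname{tr}X^{\otimes n}P_\nu$. The number of rows of $\nu$ is distributed as the length of the longest strictly decreasing subsequence of $n$ independent letters with law $(x_j)$.*

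*(d) If $\phi\ge0$ is concave on $[0,\infty)$, $\phi(0)=0$ and $X_a\ge0$, then $\operatorname{tr}\phi(\sum_aX_a)\le\sum_a\operatorname{tr}\phi(X_a)$.*

*(e) For operators $0\le T_i\le1$ with sum $T$, the operators $D_i=T^{-1/2}T_iT^{-1/2}$ satisfy $1-D_i\le2(1-T_i)+4\sum_{j\ne i}T_j$.*

Our main result is the following.

**Theorem 5.** *(i) Let $\mathcal N$ have tail $\tau$, and let $p$ be supported on at most $k$ letters. There is a constant $c$, depending only on $k$ and $\lambda$, such that*
$$\ln M(\mathcal N,n,\lambda)\ge n\inf_s\chi(p;\mathcal N_s)-c\,(\sqrt n+\Delta_n).$$
*If every member of $\mathcal N$ is a noiseless bit channel, then $\ln M(\mathcal N,n,\lambda)\ge n\ln2-c\,\Delta_n$.*

*(ii) For every $\tau$,*
$$\ln M(\mathcal B_\tau,n,\lambda)\le n\ln2-\frac{\Delta_n}{48}+2\ln\frac1{1-\lambda}.$$

**Corollary 6.** *The formula $C(\mathcal N)=\sup_{p\in\mathcal P_f(\mathcal X)}\inf_s\chi(p;\mathcal N_s)$ holds for all compound channels with tail $\tau$ if and only if $\tau(j)\to0$. In that case, for $\lambda<1/2$ and any fixed finite alphabet with at least two letters, the supremum of $\beta_n$ over these channels is $\Theta(\sqrt n+\Delta_n)$.*

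**Remark 7.** A fixed dimension $d\ge2$ gives $\Delta_n\sim\binom d2\ln n$. Exponential tails give $\Delta_n=\Theta(\ln^3n)$. Tails $\tau(j)=\Theta(j^{-\gamma})$ give $\Delta_n=\Theta(n^{2/(2+\gamma)})$. By Theorem 5, these are the exact orders of $\beta_n(\mathcal B_\tau)$.

**Theorem 8 (Energy constraints).** *Let the output consist of $m$ modes, and fix $\kappa>0$ and $E>1$. Every compound channel with a finite input alphabet and $\operatorname{tr}\hat N^\kappa\mathcal N_s(x)\le E$ for all $s,x$ satisfies*
$$\beta_n=O\big(\sqrt n+n^{2m/(2m+\kappa)}\big).$$
*The family of all noiseless bit channels obeying this constraint has $\beta_n=\Theta(n^{2m/(2m+\kappa)})$.*

A moment bound therefore guarantees the $\sqrt n$ law exactly when $\kappa\ge2m$. For $m=\kappa=1$ the order is $n^{2/3}$. This is a quantum effect, as Remark 12 shows.

The direct part rests on the next lemma. In the analysis we add a small multiple of the identity to every output, instead of cutting off its small eigenvalues.

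**Lemma 9.** *Let $\dim\mathcal H<\infty$ and $\omega=\sum_\nu P_\nu/f_\nu$. Let $\Pi$ be the sum of the $P_\nu$ with at most $\ell$ rows. For every state $\rho$, every $\delta>0$ and every $Y\ge0$ with $\|Y\|<1$,*
$$(\rho+\delta)^{\otimes n}\,\Pi\le e^{n\ell\delta}\omega,\qquad \operatorname{tr}Y^{\otimes n}\omega\le Z(Y).$$

The converse rests on two further lemmas.

**Lemma 10.** *Let $P,P'$ be independent Haar-random projectors of rank $r$ on $\mathbb C^{2r}$, and let $\xi=\frac1r\operatorname{tr}P^\perp P'$. For $u\ge0$,*
$$\mathbb E\,e^{-u\xi}\le\Big(1+\frac u{2r^2}\Big)^{-r^2}.$$

**Lemma 11.** *Let $s,s'$ be independent and identically distributed members of a binary-input compound channel. Let $\zeta$ be a finite-rank state that commutes with their outputs and whose support contains them. Suppose that $K=\operatorname{tr}[\mathcal N_s(b)\mathcal N_{s'}(b)\zeta^{-1}]$ does not depend on $b$. Then $M(\mathcal N,n,\lambda)\le(1-\lambda)^{-2}\,\mathbb EK^n$.*

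To combine them, take orthogonal subspaces ("blocks") of dimensions $2r_i$ and weights $q_i$ summing to one. The associated *block channels* are
$$0\mapsto\bigoplus_i q_iP_i/r_i,\qquad 1\mapsto\bigoplus_i q_iP_i^\perp/r_i,$$
where $P_i$ is any rank-$r_i$ projector in block $i$. They are noiseless. Choose the $P_i$ independently and Haar-randomly, and let $\zeta=\bigoplus_iq_i/(2r_i)$. Then $K=2(1-\sum_iq_i\xi_i)$, so $K^n\le2^n\prod_ie^{-nq_i\xi_i}$. Every family containing these channels therefore satisfies
$$\ln M\le n\ln2-\sum_ir_i^2\ln\Big(1+\frac{nq_i}{2r_i^2}\Big)+2\ln\frac1{1-\lambda}.\tag{1}$$

We now derive Corollary 6 from Theorem 5. For every $J$ we have $\Delta_n\le J^2\ln n+n\tau(J)$. Hence $\tau\to0$ implies $\Delta_n=o(n)$, and the formula is achievable. Conversely, the Fano and Holevo inequalities give $(1-\lambda)\ln M\le n\chi(\bar p;\mathcal N_s)+\ln2$ for every $s$, where $\bar p$ is the average letter distribution of the code. If $\inf\tau>0$, then $\Delta_n$ grows linearly and $C(\mathcal B_\tau)<\ln2$, so the formula fails. For the last claim, $\mathcal B_\tau$ forces the term $\Delta_n$. A binary symmetric channel, which has every tail $\tau$, forces the term $\sqrt n$ [5]. Larger alphabets are obtained by repeating letters.

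We next derive Theorem 8. The number states with fewer than $L$ photons span at most $L^m$ dimensions. Markov's inequality therefore gives the tail $\tau(j)=\min\{1,E\lfloor j^{1/m}\rfloor^{-\kappa}\}$, and Theorem 5(i) gives the upper bounds.

For the lower bound we use two blocks. The first is spanned by the vacuum and a one-photon state. The second is spanned by $2r$ further number states with at most $m(4r)^{1/m}$ photons, and has weight $2r^2/n$. The $\kappa$-th moment is at most $1+2r^2m^\kappa(4r)^{\kappa/m}/n$. This is at most $E$ for $r=\lfloor c\,n^{m/(2m+\kappa)}\rfloor$ with small $c>0$. Then (1) gives $\beta_n\ge r^2\ln2-O(1)$.

## V. Proofs

**Proof of Lemma 9.** Let $x$ list the $\ell$ largest eigenvalues of $\rho+\delta$, padded with zeros if necessary. If $\nu$ has at most $\ell$ rows, Lemma 4(a) gives
$$f_\nu\|(\rho+\delta)^{\otimes n}P_\nu\|\le f_\nu\mathrm s_\nu(x)\le\Big(\sum_jx_j\Big)^n\le(1+\ell\delta)^n.$$
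This proves the first claim. The second follows from $\operatorname{tr}Y^{\otimes n}\omega=\sum_{\nu\vdash n}\mathrm s_\nu(y)$ and Lemma 4(b). ∎

**Proof of Lemma 10.** Fix $P$. Realize $P'$ as the range projector of a $2r\times r$ matrix $G$ with independent standard complex Gaussian entries. Unitary invariance and $\mathbb E\|G\|_F^2=2r^2$ give $\mathbb E[GG^\dagger\mid P']=2rP'$. Hence $\Gamma=\|P^\perp G\|_F^2$ satisfies $\mathbb E[\Gamma\mid P']=2r^2\xi$. By Jensen's inequality, $\mathbb Ee^{-u\xi}\le\mathbb Ee^{-u\Gamma/(2r^2)}$. The claim follows because $\Gamma$ is a sum of $r^2$ independent standard exponential variables. ∎

**Proof of Lemma 11.** Put $\sigma_i=\mathbb E\,\mathcal N_s^{\otimes n}(x_i)$. Then $\operatorname{tr}\sigma_i^2(\zeta^{\otimes n})^{-1}=\mathbb EK^n$. The Cauchy–Schwarz inequality and $D_i^2\le D_i$ give
$$\operatorname{tr}D_i\sigma_i\le(\operatorname{tr}D_i\zeta^{\otimes n})^{1/2}(\mathbb EK^n)^{1/2}.$$
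Averaging over $i$ and using $\sum_i\operatorname{tr}D_i\zeta^{\otimes n}\le1$ gives $1-\lambda\le(\mathbb EK^n/M)^{1/2}$. ∎

**Direct part of Theorem 5.** Let $d$ be the least positive integer with $n\tau(d)\le d^2$. Put
$$\delta=d/n,\quad\eta=\lambda/22,\quad\ell=8d+\lceil\ln(1/\eta)\rceil,\quad\chi_*=\inf_s\chi(p;\mathcal N_s).$$
In the noiseless case $p$ is uniform.

For a word $x$, form the operators $\omega$ and $\Pi$ of Lemma 9 separately on the positions of each letter. Call their tensor products $\omega_x$ and $\Pi_x$. The operators $\omega$ and $\Pi$ on all $n$ positions commute with every permutation, so $\omega,\Pi,\omega_x,\Pi_x$ all commute. By Lemma 4(a), $\Pi\le\Pi_x$. For a threshold $R$ to be chosen, define
$$T_x=\Pi\,\{\omega_x\ge e^R\omega\}.$$
This projector is a linear combination of permutations. It is defined on every $\mathcal H^{\otimes n}$ and does not depend on $s$.

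Fix $s$, and write $\rho_a=\mathcal N_s(a)$ and $\rho_x=\bigotimes_i\rho_{x_i}$. For independent $x,x'\sim p^{\otimes n}$ we will show, with $\Lambda=c_1(k,\lambda)\Delta_n$, that
$$\mathbb E\operatorname{tr}\rho_{x'}T_x\le e^{(k+1)\Lambda-R},\qquad\mathbb E\operatorname{tr}\rho_x(1-T_x)\le2\eta.\tag{2}$$

*Step 1: reduction to finite dimension.* The left sides of (2) are continuous in the $\rho_a$. Replace each $\rho_a$ by a normalized truncation to sufficiently many of its largest eigenvalues. The new states are at most $2\rho_a$, and orthogonality is preserved. Also, $\chi$ is lower semicontinuous. We may therefore assume that $\dim\mathcal H<\infty$, that the tail is at most $2\tau$, and that $\chi\ge\chi_*-1/n$.

Let $g_j$ and $g_{a,j}$ be the decreasingly ordered eigenvalues of $\bar\rho$ and $\rho_a$. Each of these sequences has total weight at most $2\tau(i)$ beyond index $i$. In particular, the weight beyond index $d$ is at most $2d\delta$.

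*Step 2: the size of $\Lambda$.* For $j\le(d-1)/2$ we have $n\tau(j)>(d-1)^2\ge4j^2$. Together with $\Delta_n\ge\ln2$, this gives $d^2=O(\Delta_n)$.

Let $Y=\bar\rho(\bar\rho+\delta)^{-1}$, with eigenvalues $y_j$. Then $\sum_jy_j\le3d$. By convexity, $-\ln(1-y_iy_j)\le-y_i\ln(1-y_j)$. Hence
$$\ln Z(Y)\le\sum_j\min\{j,4d\}\ln(1+g_j/\delta).$$
The terms with $j>d$ contribute at most $8d^2$, and the term $j=1$ at most $2\ln n$. If $j\le d$ and $j\in\{2i,2i+1\}$, then $g_j\le2\tau(i)/i$ and $d\ge2i$, so $g_j/\delta\le n\tau(i)/i^2$. These terms contribute at most $5\Delta_n+d^2$. We can thus choose $c_1(k,\lambda)$ so that
$$\Lambda\ge\max\{\ell d,\ \ln Z(Y),\ 3kd^2+1\}.$$

*Step 3: the first bound in (2).* Lemma 9 and $n\delta=d$ give $\bar\rho^{\otimes n}\Pi\le e^{\ell d}Y^{\otimes n}\omega$. Moreover $\omega T_x\le e^{-R}\omega_x$. All these operators commute, so
$$\operatorname{tr}\bar\rho^{\otimes n}T_x\le e^{\ell d-R}\operatorname{tr}Y^{\otimes n}\omega_x\le e^{\ell d-R}Z(Y)^k\le e^{(k+1)\Lambda-R}.$$

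*Step 4: reducing the second bound to a single letter.* Put $u=\ell-d\ge7d$. A strictly decreasing subsequence longer than $\ell$ contains $u$ letters larger than $d$. By Lemma 4(c),
$$\operatorname{tr}\bar\rho^{\otimes n}\Pi^\perp\le\binom nu\frac{(2d\delta)^u}{u!}\le\Big(\frac{2e^2d^2}{u^2}\Big)^u\le e^{-u}\le\eta.$$

Let $0<t\le1/2$. Then $\Pi-T_x\le e^{tR}\,\omega_x^{-t}\Pi_x\,\omega^t$. Apply Lemma 9 to the positions of each letter. Since $\rho_x$ commutes with $\omega_x$ and $\Pi_x$, we obtain
$$\rho_x\,\omega_x^{-t}\Pi_x\le e^{t\ell d}\bigotimes_i\rho_{x_i}(\rho_{x_i}+\delta)^{-t}.$$
We multiply by $\omega^t\ge0$, take the trace and average over $x$. This gives
$$\mathbb E\operatorname{tr}\rho_x(1-T_x)\le\eta+e^{t(R+\Lambda)}\operatorname{tr}A^{\otimes n}\omega^t,\qquad A=\sum_ap(a)\rho_a(\rho_a+\delta)^{-t}.$$

Suppose that $A=W^tV^{1-t}$ with commuting $V,W\ge0$ and $W\le Y$. Hölder's inequality and Lemma 9 give $\operatorname{tr}A^{\otimes n}\omega^t\le Z(Y)^t(\operatorname{tr}V)^{n(1-t)}$. Therefore
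$$\mathbb E\operatorname{tr}\rho_x(1-T_x)\le\eta+e^{t(R+2\Lambda)}(\operatorname{tr}V)^{n(1-t)}.\tag{3}$$

*Step 5: noiseless channels.* Here $A$ commutes with $Y$. Take $t=1/2$, $W=Y$, and $V=A^2Y^{-1}$ on the support of $\bar\rho$. Then
$$\operatorname{tr}V=\frac14\sum_{a,j}g_{a,j}\frac{g_{a,j}+2\delta}{g_{a,j}+\delta}\le\frac12+\frac14\sum_{a,j}\min\{g_{a,j},\delta\}\le\frac{1+3d\delta}2.$$
So (3) implies (2) with $R=n\ln2-3\Lambda-2\ln(1/\eta)$.

*Step 6: general channels.* Put $B=A+\delta^{1-t}$, $W=AB^{-1}$ and $V=AB^{t/(1-t)}$. Since $A\le\delta^{-t}\bar\rho$, operator monotonicity gives $W\le Y$. Operator concavity gives $A\le\sum_ap(a)\rho_a^{1-t}\le\bar\rho^{1-t}$, and hence $B\le2^t(\bar\rho+\delta)^{1-t}$. As $t/(1-t)\le1$, it follows that
$$\operatorname{tr}V\le4^{t^2}\operatorname{tr}A(\bar\rho+\delta)^t=4^{t^2}\,\mathbb Ee^{-tL}.$$
Here, as in [22], the random variable $L$ equals $\ln\frac{g_{a,i}+\delta}{g_j+\delta}$ with probability $p(a)g_{a,i}|\langle\psi_{a,i}|\psi_j\rangle|^2$, where the $\psi$ are the corresponding eigenvectors.

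Using $\bar\rho+\delta\ge p(a)(\rho_a+\delta)$ in the first line, we have
$$\mathbb Ee^L=\sum_ap(a)\operatorname{tr}\rho_a(\rho_a+\delta)(\bar\rho+\delta)^{-1}\le k,$$
$$\mathbb Ee^{-L}=\sum_ap(a)\operatorname{tr}\rho_a(\rho_a+\delta)^{-1}(\bar\rho+\delta)\le2.$$
Taylor's formula gives $e^{-tL}\le1-tL+2t^2e^{|L|}$. Together with $\mathbb EL\le\ln k$, this yields
$$(1-t)\ln\operatorname{tr}V\le-t\,\mathbb EL+9kt^2.$$

It remains to compare $\mathbb EL$ with $\chi$. With the concave function $\phi(g)=g\ln(1+\delta/g)$ we have
$$\chi-\mathbb EL=\operatorname{tr}\phi(\bar\rho)-\sum_ap(a)\operatorname{tr}\phi(\rho_a)\le\sum_{a,j}\big[\phi(p(a)g_{a,j})-p(a)\phi(g_{a,j})\big],$$
where the inequality is Lemma 4(d). Each bracket is at most $\delta$, and also at most $p(a)g_{a,j}\ln(1/p(a))$. We use the first bound for $j\le d$ and the second for $j>d$. This gives $\chi-\mathbb EL\le3kd\delta$, so $n\,\mathbb EL\ge n\chi_*-\Lambda$. Thus (3) implies (2) with
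$$t=\frac1{2\sqrt n},\qquad R=n\chi_*-3\Lambda-9knt-t^{-1}\ln(1/\eta).$$

*Step 7: one codebook for all $s$.* We use a packing argument as in [4]. The number $\operatorname{tr}\rho_{x'}T_x$ depends on $(x,x')$ only through their joint type, and $\operatorname{tr}\rho_xT_x$ only through the type of $x$. There are at most $J=(n+1)^{k^2}$ joint types, and $\ln J\le2k^2\Delta_n$. Let
$$M=\lfloor\eta J^{-1}e^{R-(k+1)\Lambda}\rfloor.$$
If $M<J/\eta^2$, the theorem holds with a single codeword after enlarging $c$.

Otherwise draw $M$ independent words from $p^{\otimes n}$. Let $\hat\pi$ be the empirical distribution of their types, and $\hat\pi_2$ that of the joint types of ordered pairs with distinct indices. Let $\pi,\pi_2$ be the expectations. Then
$$\mathbb E\|\hat\pi-\pi\|_1\le\sqrt{J/M}\le\eta,\qquad\mathbb E\sum_v\frac{\hat\pi_2(v)}{\pi_2(v)}\le J.$$
By Markov's inequality, some codebook has $\|\hat\pi-\pi\|_1\le3\eta$ and $\hat\pi_2\le3J\pi_2$. These conditions do not involve $s$. By (2), the decoder of Lemma 4(e) then has average error at most
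$$2(2\eta+3\eta)+12JMe^{(k+1)\Lambda-R}\le22\eta=\lambda$$
for every $s$. Inserting the values of $R$ proves both claims. ∎

**Remark 12.** Suppose that $m=\kappa=1$ in Theorem 8 and that all outputs are diagonal in the number basis. Then $\beta_n=O(\sqrt n)$. To see this, run the same proof with $\delta=0$, $W=1$ and $\omega=\sum_T1_T/|T|$, where $T$ ranges over the type classes of photon number sequences. Let $\Pi$ project onto total photon number at most $nE/\eta$, and keep $\Pi$ inside all traces. Now $\rho_x\le\omega_x$ and $\bar\rho^{\otimes n}\le\omega$. The factors $Z(Y)$ and $Z(Y)^k$ are replaced by $\operatorname{tr}\Pi\omega$ and $\operatorname{tr}\Pi\omega_x$. These are bounded by the number of partitions of size at most $nE/\eta$ and by its $k$-th power, so both are $e^{O(\sqrt n)}$.

**Converse part of Theorem 5.** For $i\ge1$ put $z_i=n\tau(2^{i+1})/4^{i+1}$, so that $z_{i+1}\le z_i/4$. Let $I$ be the number of indices with $z_i>1$.

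Block $0$ is spanned by the first two basis vectors, so $r_0=1$. For $1\le i\le I$, block $i$ is spanned by the basis vectors with indices in $(2^i,2^{i+1}]$, so $r_i=2^{i-1}$. We give it the weight $q_i=2^{i-I-2}\tau(2^{i+1})$, and we give the remaining weight to block $0$.

Then $\sum_{i'\ge i}q_{i'}\le\tau(2^{i+1})/2$ for $i\ge1$. Hence $q_0\ge1/2$, and all these block channels belong to $\mathcal B_\tau$. Since $z_i\ge4^{I-i}$, we have
$$\frac{nq_i}{2r_i^2}=2^{i-I+1}z_i\ge\sqrt{z_i}\qquad(1\le i\le I).$$
Block $0$ contributes at least $\ln(1+n/4)\ge\frac18\ln n$ to the sum in (1). That sum is therefore at least $\frac18\ln n+\frac12\sum_{i=1}^Ir_i^2\ln z_i$.

On the other hand, grouping the terms of $\Delta_n$ with $2^{i+1}\le j<2^{i+2}$ gives
$$\Delta_n\le6\ln n+24\sum_{i=1}^Ir_i^2\ln z_i.$$
So the sum in (1) is at least $\Delta_n/48$. ∎

## VI. Application: Adaptive Receivers under Unknown Noise

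The additive noise channel of [1] displaces a thermal state by the input amplitude. We replace the thermal state by an unknown state $\sigma$ and use binary phase shift keying with amplitude $\alpha>0$:
$$\mathcal N_\sigma(0)=\mathsf D(-\alpha)\,\sigma\,\mathsf D(-\alpha)^\dagger,\qquad\mathcal N_\sigma(1)=\mathsf D(\alpha)\,\sigma\,\mathsf D(\alpha)^\dagger.$$
Here $\mathsf D$ is the displacement operator. Let $\mathcal F_E$ be the family of all noiseless bit channels into one mode whose outputs have mean photon number at most $E$. Let $\mathcal A_{\alpha,E}\subset\mathcal F_E$ consist of the members of the form $\mathcal N_\sigma$.

**Theorem 13.** *For every $\alpha>0$ there is an $E_0$ with the following property. For $E\ge E_0$, both $\mathcal A_{\alpha,E}$ and $\mathcal F_E$ have capacity $\ln2$, and for all large $n$*
$$c\,n^{2/3}\le\beta_n\le c'n^{2/3},\qquad c\,n^{3/4}\le\beta_n^{\rm sym}\le c'n^{3/4}\ln^{5/4}n.$$
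*The constants $c,c'>0$ depend only on $\alpha$, $E$ and $\lambda$.*

The capacity and the upper bound on $\beta_n$ follow from Theorem 5(i), as in Theorem 8. It remains to prove the lower bounds for $\mathcal A_{\alpha,E}$ and to construct a receiver for $\mathcal F_E$.

### A. The noise states and joint detection

In the position representation, $S=\mathsf D(2\alpha)$ is the translation by $a=2\sqrt2\,\alpha$. The channels $\mathcal N_\sigma$ are exactly those with $\mathcal N(1)=S\mathcal N(0)S^\dagger$.

Let $f_{l,j}(u)$ be the normalized restriction of $\sin(\pi ju/a)$ to $[3la,(3l+1)a]$, and put $f=f_{0,1}$. Let $\mathcal K$ be spanned by $2r$ of the functions with $1\le l,j\le L=\lceil\sqrt{2r}\,\rceil$. The five *sectors*
$$\mathbb Cf,\quad\mathbb CSf,\quad\mathcal K,\quad S\mathcal K,\quad S^2\mathcal K$$
are mutually orthogonal. A unit vector in one of the last three is supported in $[0,(3L+3)a]$, and its derivative has norm at most $\pi L/a$. Its mean photon number is therefore at most $c_\alpha r$ for some $c_\alpha\ge1$.

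For a rank-$r$ projector $P$ in $\mathcal K$, with complement $P^\perp$ in $\mathcal K$, define
$$\mathcal N_P(0)=(1-2q)|f\rangle\langle f|+\frac qr\big(P+SP^\perp S^\dagger\big),\qquad\mathcal N_P(1)=S\mathcal N_P(0)S^\dagger.$$
These two states are orthogonal. Let $E_0$ be one plus the larger of the mean photon numbers of $f$ and $Sf$. Then $\mathcal N_P\in\mathcal A_{\alpha,E}$ whenever
$$2c_\alpha qr\le1.\tag{4}$$

Take $P$ Haar-random, and let $\zeta$ be the output averaged over $P$ and both inputs. It equals $(1-2q)/2$ on the first two sectors, $q/(4r)$ on $\mathcal K$ and $S^2\mathcal K$, and $q/(2r)$ on $S\mathcal K$. In Lemma 11 we get
$$K=2(1-2q)+6q(1-\xi)=2(1+q-3q\xi).$$
Choose $nq=r^2/3$. Lemma 10 gives
$$\mathbb EK^n\le2^ne^{r^2/3}(3/2)^{-r^2}\le2^ne^{-r^2/14}.$$
Condition (4) holds for $r=\lfloor(n/c_\alpha)^{1/3}\rfloor$. This proves $\beta_n\ge cn^{2/3}$.

### B. Lower bound for symbol-by-symbol receivers

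All the states above are block diagonal with respect to the sectors. We may thus assume that each measurement first identifies the sector. We may also assume that it then applies a rank-one POVM $|v\rangle\langle v|\,\mu(dv)$, with unit vectors $v$, since refinement only helps the receiver. We identify the three large sectors with $\mathbb C^{2r}$.

Fix a codeword. Let $\mathbb P$ be the joint law of the Haar-random $P$ and the measurement record. Let $\mathbb Q$ be the law of the record when every output is $\zeta$. Put $\Sigma=2P-1$, and let $\hat\Sigma_t$ be its conditional mean under $\mathbb P$ given the first $t-1$ outcomes. We claim that
$$\mathbb E\|\hat\Sigma_t\|_F^2\le nq/r^2.\tag{5}$$

Let $\{X_h\}$ be an orthonormal basis of the Hermitian matrices, and let $\partial_h$ be the derivative along $P\mapsto e^{i\epsilon X_h}Pe^{-i\epsilon X_h}$. Write $\mathcal L$ for the likelihood of the first $t-1$ outcomes given $P$, relative to $\mathbb Q$.

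In a populated large sector, the outcome density is $qw/r$, where $w$ is $\langle v|P|v\rangle$ or $\langle v|P^\perp|v\rangle$. We have
$$\sum_h(\partial_hw)^2=\big\|[P,|v\rangle\langle v|]\big\|_F^2=2w(1-w).$$
So this sector contributes at most $\frac{2q}r\int(1-w)\,d\mu=2q$ to the trace of the Fisher information. Each letter populates two large sectors, and the scores of successive steps are martingale differences. Hence
$$\mathbb E\sum_h(\partial_h\ln\mathcal L)^2\le4nq.$$

Since $\operatorname{tr}\Sigma=0$, we have $\sum_h\partial_h^2\Sigma=-\sum_h[X_h,[X_h,\Sigma]]=-4r\Sigma$. Integration by parts in the Haar measure gives
$$\mathbb E\|\hat\Sigma_t\|_F^2=\mathbb E\operatorname{tr}\hat\Sigma_t\Sigma=\frac1{4r}\,\mathbb E\sum_h(\partial_h\ln\mathcal L)\operatorname{tr}(\hat\Sigma_t\,\partial_h\Sigma).$$
Also,
$$\sum_h\big(\operatorname{tr}\hat\Sigma_t\,\partial_h\Sigma\big)^2=\|[\Sigma,\hat\Sigma_t]\|_F^2\le4\|\hat\Sigma_t\|_F^2.$$
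The Cauchy–Schwarz inequality now proves (5).

The likelihood ratio of the record under $\mathbb P$ and $\mathbb Q$ is a product over $t$. Its $t$-th factor is

- $2$ in the one-dimensional sectors,
- $2(1\pm\langle v_t|\hat\Sigma_t|v_t\rangle)$ in $\mathcal K$ and $S^2\mathcal K$,
- $1\pm\langle v_t|\hat\Sigma_t|v_t\rangle$ in $S\mathcal K$.

Its logarithm is therefore at most $(n-N)\ln2+\Xi$. Here $N\sim\mathrm{Bin}(n,q)$ counts the outcomes in $S\mathcal K$, and $\Xi$ is the sum of $|\langle v_t|\hat\Sigma_t|v_t\rangle|$ over the outcomes in large sectors.

Given the past, the $t$-th term of $\Xi$ has mean at most
$$\frac{2q}r\|\hat\Sigma_t\|_1\le\frac{2q}r\sqrt{2r}\,\|\hat\Sigma_t\|_F.$$
By (5), $\mathbb E\,\Xi\le nq\sqrt{8nq/r^3}$.

Choose $nq=(1-\lambda)^2r^3/2048$, with $r$ the largest integer allowed by (4). Then $r=\Theta(n^{1/4})$. Markov's inequality gives $\mathbb P(\Xi>nq/4)\le(1-\lambda)/4$. For large $n$, Chebyshev's inequality gives $\mathbb P(N<3nq/4)\le(1-\lambda)/4$. Outside these two events the likelihood ratio is at most $2^ne^{-nq/4}$.

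The law $\mathbb Q$ does not depend on the codeword, and the decoding sets are disjoint. Averaging over the messages gives
$$1-\lambda\le\frac{1-\lambda}2+\frac{2^ne^{-nq/4}}M.$$
Thus $\beta_n^{\rm sym}\ge nq/4-O(1)\ge cn^{3/4}$.

### C. A receiver that learns while it decodes

Fix a member of $\mathcal F_E$. Put $d=\lceil(n/\ln n)^{1/4}\rceil$ and $\theta=E/d$. Let $P_d$ project onto fewer than $d$ photons, and let $\rho_b=P_d\,\mathcal N(b)P_d$. All operators below act on the range of $P_d$ unless stated otherwise.

Let $Q$ be the support projector of $\mathcal N(1)$ in the full space, and put $T=P_dQP_d$. Since $Q\mathcal N(0)=0$,
$$\operatorname{tr}\rho_0T=\|QP_d^\perp\mathcal N(0)^{1/2}\|_F^2\le\theta.$$
In the same way, $\operatorname{tr}\rho_1(1-T)\le\theta$.

Transmission proceeds in epochs $i=0,1,\dots$. Epoch $i$ has the parameter $\delta=2^{-i}$ and length $C_0d^2/\delta$, where $C_0\ge8$ is a large absolute integer. The last epoch is shortened so that the total length is $n$. At the start of an epoch, the receiver holds matrices $A_0,A_1$ with
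$$\rho_b+\delta\le A_b\le2(\rho_b+\delta).\tag{6}$$
For $\delta=1$ we can take $A_b=2$.

*The measurement.* Let $\Pi_1=\{A_1\ge A_0\}$ and $\Pi_0=\Pi_1^\perp$. This test minimizes $\operatorname{tr}A_0\Pi_1+\operatorname{tr}A_1\Pi_0$. Comparing it with $T$ and using (6) gives
$$\operatorname{tr}A_0\Pi_1+\operatorname{tr}A_1\Pi_0\le4\theta+2d\delta.\tag{7}$$
Write $b'=1-b$, and define
$$F_b=\delta A_b^{-1}\le1,\qquad\Theta_b=\Pi_{b'}+\Pi_bF_b\Pi_b.$$
The pinching inequality gives $F_b/2\le\Theta_b\le1$.

For each symbol, the receiver picks $b$ uniformly at random and measures the following POVM, where $dv$ is the uniform probability measure on unit vectors.

- The effects $\frac d2F_b^{1/2}|v\rangle\langle v|F_b^{1/2}\,dv$ give a *click of type $b$* with value $v$, and the guess $b'$.
- The effect $\Theta_b-F_b/2$ gives the guess $b'$.
- The effect $1-\Theta_b$ gives the guess $b$.
- The effect $P_d^\perp$ gives the guess $0$.

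We have $1-\Theta_b\le\Pi_b$. From $\Pi_bF_b\Pi_b\le2F_b+2\Pi_{b'}F_b\Pi_{b'}$ we also get $\Theta_b\le3\Pi_{b'}+2F_b$. Since $\operatorname{tr}A_bF_b=d\delta$, (6) and (7) show that each guess is wrong with probability at most $13(\theta+d\delta)$.

*The code.* In an epoch of length $N$, put $w=\lceil26(N\theta+C_0d^3)\rceil$. By the Chernoff bound, more than $w$ wrong guesses occur with probability at most $e^{-d}$.

For $N\ge8$, at least half of all binary words contain each letter at least $N/4$ times. A greedy choice among them gives a code of minimum distance greater than $2w$ and size at least $2^{N-1}(N+1)^{-2w}$. The sender uses this code in the epoch. If the last epoch has $N<8$, it carries no message.

*The update.* After decoding a full epoch, the receiver knows which letters were sent. At a position where $b$ was sent, a click of type $b$ has density $\frac d4\langle v|G_b|v\rangle$, where
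$$G_b=F_b^{1/2}\rho_bF_b^{1/2}\le\delta.$$
Define $\hat G=4\big((d+1)|v\rangle\langle v|-1\big)$ if such a click occurs, and $\hat G=0$ otherwise. The identity $\int d\,\langle v|G|v\rangle\,|v\rangle\langle v|\,dv=(G+\operatorname{tr}G)/(d+1)$ shows that $\mathbb E\hat G=G_b$.

For a unit vector $u$ we have $\int|\langle u|v\rangle|^{2j}dv\le j!/d^j$. Hence $\mathbb E|\langle u|\hat G|u\rangle|^j\le8^jj!\,d\delta$ for $j\ge2$.

Let $\hat G_b$ be the average of $\hat G$ over the positions carrying $b$. There are at least $C_0d^2/(4\delta)$ of them. By Bernstein's inequality, $|\langle u|\hat G_b-G_b|u\rangle|>\delta/24$ has probability at most $2e^{-c_2C_0d}$, with an absolute constant $c_2>0$. We take a union bound over a $1/4$-net of the unit sphere of size at most $9^{2d}$. For large $C_0$ this gives $\|\hat G_b-G_b\|\le\delta/12$, except with probability $e^{-d}$.

On this event, $\hat\rho_b=F_b^{-1/2}\hat G_bF_b^{-1/2}$ satisfies
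$$\pm(\hat\rho_b-\rho_b)\le A_b/12\le\tfrac13(\rho_b+\delta/2).$$
So the matrices $\frac32(\hat\rho_b+\delta/2)$ satisfy (6) for the next epoch.

*Total cost.* There are $O(\ln n)$ epochs. By induction over the epochs, the error probability is $O(e^{-d}\ln n)\to0$, uniformly over $\mathcal F_E$. The total redundancy of the codes is
$$O\big((n\theta+d^3\ln n)\ln n\big)=O\big(n^{3/4}\ln^{5/4}n\big).$$
This completes the proof of Theorem 13. ∎

## VII. Conclusion

The capacity formula of [1] needs no more than a finite effective dimension at every accuracy. For finite input alphabets, the growth of that dimension determines the order of the worst-case backoff. On one mode with bounded mean photon number this order is $n^{2/3}$. Adaptive symbol-by-symbol receivers pay the larger exponent $3/4$, even on a family in which they would be optimal for every known member.

We have not determined the leading constants or the logarithmic factor in Theorem 13. The constant in Theorem 5(i) depends on the number of input letters used, so the order of the backoff for infinite input alphabets is not settled here.
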